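\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\til}{\widetilde}
\newcommand{\REL}{V^{REL}}
\newcommand{\OPT}{V^{OPT}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Rounding Payments in Dynamic Financial Networks\\ under Maximal Clearing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Papachristou, Banerjee and Kleinberg introduced a multi-round Eisenberg--Noe model with budgeted interventions, and asked how much reward is lost when its clearing payments are rounded. We answer this question for integer data under their maximal clearing assumption, which says that no node withholds money it could pay. Let $\beta<1$ bound the share of each node's new liabilities that is owed inside the network. On any given sample path, payments in whole units can collect a $1-\beta$ fraction of the fractional optimum. We prove that this factor is optimal for every $\beta$. For fixed $\beta$ and $\eps>0$, beating $1-\beta+\eps$ over $T$ rounds can require payments with $\Omega(T)$ bits after the binary point, even if defaulting nodes may abandon proportionality. Conversely, $O(T+\log n)$ bits suffice to reach $1-\eps$ on $n$ nodes. If nodes may both withhold and freely divide their payments, a constant number of bits suffices. Our construction also shows that, when the horizon is part of the input, it is NP-hard to improve the factor $1-\beta$ for discrete interventions by any constant.
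\end{abstract}

\section{Introduction}

\noindent\textbf{Motivation.}
In the Eisenberg--Noe (EN) model \cite{EN01}, a node that cannot meet its obligations pays all it has and divides the payment proportionally among its creditors. Papachristou, Banerjee and Kleinberg \cite{PBK22} run this rule over many rounds. Unpaid liabilities accumulate, and a planner spends a budget in each round to maximize the total amount paid. Their applications include ridesharing, where the unit of payment is a ride, and payment platforms, where it is a cent. In neither case can payments be divided indefinitely.

They therefore ask, at the end of their Section~4 and again in their conclusion, whether the clearing payments can be rounded while staying provably within some factor of the optimum. With a single round, rounding need not cost anything. With several rounds, each rounding decision changes the liabilities from which all later proportions are computed. We determine how large the resulting loss can be, and how small the unit of payment must be to avoid it.

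\medskip
\noindent\textbf{A Model for Rounded Payments.}
Liabilities, assets and budgets are integers, and payments must be multiples of a unit $1/\Lambda$. At most a fraction $\beta$ of the liabilities that a node incurs in any round is owed to other nodes. Following \cite[Assumption 2]{PBK22}, clearing is \emph{maximal}: each node either pays all it owes or pays all it has. Exact proportionality is usually impossible with a fixed unit. Our algorithm keeps every payment within one unit of the proportional one, while our lower bound allows any division among creditors, chosen with full knowledge of the future.

\medskip
\noindent\textbf{Our Technical Contributions.}
Our main result is a lower bound (Theorem~\ref{thm:lower}). For all fixed $\beta\in(0,1)$ and $\eps>0$ and every $k$, we construct a deterministic acyclic instance with $O(k)$ rounds and no budget. On it, every maximal schedule that collects more than a $1-\beta+\eps$ fraction of the fractional reward contains a positive payment smaller than $2^{-k}$. The numbers in the instance have only $O(\log k)$ bits.

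Both the factor and the linear number of bits are tight (Theorem~\ref{thm:upper}). Given the sample path, whole units achieve $1-\beta$, and $O(T+\log n)$ bits achieve $1-\eps$. The lower bound cannot be extended to nodes that may withhold payments, since for them a unit independent of $n$ and $T$ achieves $1-\eps$ (Theorem~\ref{thm:withhold}).

The authors of \cite{PBK22} also ask whether their ratio $1-\beta$ for discrete interventions, with divisible payments, can be improved. As a by-product of our construction, for unbounded horizons it cannot be improved by any constant, for any $\beta$, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:discrete}).

\subsection{Related Work}

\noindent\textbf{Financial Networks and Indivisible Payments.}
Glasserman and Young \cite{GY15} introduced financial connectivity as a bound on network amplification. Papachristou and Kleinberg \cite{PK22} used it to obtain a $(1-\beta)$-approximation for discrete interventions in one round, and proved that problem NP-hard by a covering reduction. Our upper bound of $1-\beta$ uses the same accounting, and Theorem~\ref{thm:discrete} also starts from a covering problem.

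Cs\'oka and Herings \cite{CH18} study one-round clearing with a smallest unit of account. They show that for a sufficiently small unit, decentralized and centralized clearing give essentially the same equity. Kanellopoulos, Kyropoulou and Zhou \cite{KKZ22} show that optimal cash injection is NP-hard when payments must be both integral and exactly proportional. The sensitivity of one-round clearing to the liabilities is studied in \cite{FPR18}.

\medskip
\noindent\textbf{Dynamic Clearing.}
The closest work is \cite{PBK22}, which suggests rounding payments down and leaves the analysis open. Friedetzky et al.\ \cite{FKM24} consider debts that are due within time intervals. In their model, finding a schedule without bankruptcies is NP-complete with integer payments and tractable with fractional ones. Calafiore, Fracastoro and Proskurnikov \cite{CFP22} study interventions when all liabilities are present at the start and nodes keep their unspent cash. Our lower bound does not apply to that model. It uses two features of \cite{PBK22}: new liabilities arrive over time, and unspent assets expire. We know of no earlier bounds on the rounding loss, or on the precision required, in the model of \cite{PBK22}.

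\medskip
\noindent\textbf{Techniques.}
Gates built from financial contracts appear in \cite{SSB17}, where they rely on credit default swaps. Ours use ordinary debts and the timing of payments. Our upper bounds use standard tools, namely integrality of flows \cite{Sch03} and randomized rounding with deletions \cite{RT87,Sri01}.

\section{Setting}\label{sec:setting}

\noindent\textbf{Notation.}
The nodes are $[n]=\{1,\dots,n\}$, and $0$ denotes the external creditor. In round $t\in[T]$, node $i$ incurs new liabilities $\ell_{ij}(t)$ to each $j\in\{0,\dots,n\}\setminus\{i\}$ and receives assets $c_i(t)$. We write $b_i(t)=\ell_{i0}(t)$. The planner chooses an intervention $Z(t)$ from
$\mathcal Z=\{z\in\mathbb R^n:0\le z\le L,\ \|z\|_1\le B\}$.

An \emph{instance} consists of $B$, $L$ and one sample path of $(\ell,c)$, known in advance. This is the problem to which \cite[Section 4.1]{PBK22} applies its rounding. A deterministic path is also a Markov environment, so our lower bounds hold in their stochastic setting too.

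\begin{assumption}[Integer data, connectivity at most $\beta$]\label{as:data}
All $\ell_{ij}(t)$, $c_i(t)$, $L_i$ and $B$ are nonnegative integers. For all $i$ and $t$,
\[
b_i(t)\ge1\qquad\text{and}\qquad \sum_{j=1}^n\ell_{ij}(t)\le\beta\sum_{j=0}^n\ell_{ij}(t),
\]
where $\beta\in(0,1)$.
\end{assumption}

\noindent\emph{Schedules.}
A \emph{schedule} consists of interventions $Z(t)\in\mathcal Z$ and payments $x_{ij}(t)\ge0$. Starting from no debt, it determines the outstanding liabilities and the available cash,
\[
p_{ij}(t)=\ell_{ij}(t)+p_{ij}(t-1)-x_{ij}(t-1),\qquad
m_i(t)=c_i(t)+Z_i(t)+\sum_{j=1}^n x_{ji}(t).
\]
Put $P_i(t)=\sum_{j=0}^np_{ij}(t)$ and $\til P_i(t)=\sum_{j=0}^nx_{ij}(t)$. We require $x_{ij}(t)\le p_{ij}(t)$ and $\til P_i(t)\le m_i(t)$. As in \cite[Equations (1) and (2)]{PBK22}, unpaid liabilities are carried over and unspent cash is not. The \emph{reward} is $\sum_{i,t}\til P_i(t)$. A schedule has \emph{unit} $1/\Lambda$, for a positive integer $\Lambda$, if all its payments and interventions are multiples of $1/\Lambda$.

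\medskip
\noindent\emph{Maximal and EN schedules.}
A schedule is \emph{maximal} if $\til P_i(t)=\min\{P_i(t),m_i(t)\}$ for all $i,t$. It is an \emph{EN schedule} if, in addition, $x_{ij}(t)=p_{ij}(t)\til P_i(t)/P_i(t)$. Since $b_i(t)>0$, the EN payments of a round are the unique fixed point of a contraction. Hence each intervention sequence determines one EN schedule.

Proportional payment preserves the composition of a node's debt. In an EN schedule, at most a fraction $\beta$ of $P_i(t)$ is therefore internal, so the connectivities $\beta_i(t)$ of \cite{PBK22} are at most $\beta$.

\medskip
\noindent\emph{Benchmarks.}
Let $\REL$ be the largest reward of an EN schedule, and $\OPT$ the largest reward of an EN schedule with integer interventions. An instance is \emph{acyclic} if the pairs $(i,j)$ with $\ell_{ij}(t)>0$ for some $t$ form an acyclic digraph.

\section{Rounding under Maximal Clearing}

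Algorithm~1 clears each round exactly and then rounds all the payments of that round together, as a flow.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{\small
\textbf{Algorithm 1: Round-Payments}$(z(1),\dots,z(T),\Lambda)$

\smallskip
For $t=1,\dots,T$:
\begin{enumerate}
\item Compute the EN payments for the liabilities now outstanding and the intervention $z(t)\in\mathcal Z$.
\item Round each payment, each intervention and each node's unspent cash up or down to a multiple of $1/\Lambda$. Do so in a way that conserves cash at every node, respects the budget, and does not decrease the total payment.
\item Make the rounded payments and carry the remaining liabilities over.
\end{enumerate}}}
\medskip

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:data}, Algorithm~1 is well defined and returns a maximal schedule with unit $1/\Lambda$. Moreover:
\begin{enumerate}
\item One can find in polynomial time integer interventions under which every maximal schedule has reward at least $(1-\beta)\REL$. In particular, Algorithm~1 attains this reward with $\Lambda=1$.
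\item Given optimal fractional interventions, Algorithm~1 has reward at least $(1-\eps)\REL$ whenever
\[
\Lambda\ge\frac{n^2}{\eps}\Big(\frac5{1-\beta}\Big)^T.
\]
If $T=1$, it has reward at least $\REL$ for every $\Lambda$.
\end{enumerate}
\end{theorem}

All proofs are in Appendix~\ref{sec:proofs}. Both bounds come from coarse estimates. The first gives up every payment that one node finances with money from another. The second lets rounding errors grow by a constant factor in every round. We show next that neither loss can be avoided.

\section{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
For every $\beta\in(0,1)$ and $\eps>0$ there is a constant $C$ with the following property. For every $k\ge1$ there is an acyclic instance satisfying Assumption~\ref{as:data}, with $B=0$, $T\le Ck$, $n\le Ck^2$ and all data at most $Ck^5$, in which every maximal schedule with reward greater than
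\[
(1-\beta+\eps)\REL
\]
contains a payment in the open interval $(0,2^{-k})$. In particular, no maximal schedule with unit $1/\Lambda\ge2^{-k}$ exceeds this reward.
\end{theorem}

The theorem covers every maximal schedule, so it applies to randomized rounding and to rounding with hindsight. Since $B=0$, the loss is due entirely to the payments.

The construction exploits the delay caused by an old debt. Suppose that in every round a node incurs a liability to a new creditor and receives exactly enough to pay it. Without old debt, it must pay each creditor at once. With old debt $u>0$, its total debt stays at $u$, but under proportional payment part of every new liability is paid late. We arrange that a creditor has no use for a punctual payment, but can pass on a late one. The same debt $u$ then redirects money in every round. This lets us amplify a small debt into a large one, and lets a large debt multiply the total reward by almost $1/(1-\beta)$.

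It remains to force every rounded schedule to clear a debt that the EN schedule leaves positive. The difficulty is that a schedule may ignore proportions and pass a debt along undiminished. We prevent this with a gadget that has two outputs, a new debt and a \emph{guard}. The guard can be positive only if the new debt is less than half of the old one. In the EN schedule both outputs are at least a constant fraction of the input. We place $k$ such gadgets in series, and make the large reward depend on all $k$ guards and the last debt being positive. This forces a payment below $2^{-k}$. The EN values shrink only by $2^{-O(k)}$, so $O(k)$ rounds of amplification restore them.

\section{Consequences for Discrete Controls}

The same gadgets apply when payments are divisible and proportional, and only the interventions are integers. By Theorem~\ref{thm:upper}, a reward of $(1-\beta)\REL\ge(1-\beta)\OPT$ is achievable in polynomial time.

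\begin{theorem}\label{thm:discrete}
Fix $\beta\in(0,1)$ and $\eps>0$, and consider acyclic instances satisfying Assumption~\ref{as:data}, with $T$ part of the input.
\begin{enumerate}
\item Some such instance has $0<\OPT\le(1-\beta+\eps)\REL$.
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds integer interventions whose EN schedule has reward at least $(1-\beta+\eps)\OPT$.
\end{enumerate}
\end{theorem}

\section{Rounding without Maximal Clearing}

The schedules in Theorem~\ref{thm:lower} are already free of proportionality. If they are also freed from maximality, the dependence on the horizon disappears.

\begin{theorem}\label{thm:withhold}
Under Assumption~\ref{as:data}, let $\eps\in(0,1)$ and
\[
\Lambda\ge\frac8{\eps^2}\ln\frac{18}{\eps(1-\beta)}.
\]
Then some schedule with unit $1/\Lambda$, not necessarily maximal or proportional, has reward at least $(1-\eps)\REL$.
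\end{theorem}

The proof decomposes the optimal EN payments into routes and samples them. The connectivity bound keeps routes short on average, so the sampled routes seldom conflict, however large the network or the horizon.

\section{Conclusion}

For integer data and maximal clearing, the best guarantee for rounding payments to whole units is exactly $1-\beta$. For fixed $\beta$, any constant improvement requires $\Omega(T)$ bits of precision in the worst case, and $O(T+\log n)$ bits recover almost the whole optimum.

Our instances depend on exact equalities between assets and liabilities, and we make no claim about typical data. We leave two questions open. The first is the best factor for whole-unit payments when withholding is allowed, since Theorem~\ref{thm:withhold} needs a smaller unit. The second is the best factor under maximal clearing for a fixed small horizon $T\ge2$. Also, Theorem~\ref{thm:discrete} does not address the case $T=1$ of the question in \cite{PBK22} about discrete interventions.

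\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the integral flow theorem \cite{Sch03}. The circulations in a digraph with integer lower and upper bounds on the arcs form a polytope with integer vertices, and a vertex maximizing a given linear function can be found in polynomial time.

\medskip
\noindent\emph{One round.}
Suppose that the outstanding liabilities are multiples of $1/\Lambda$. View the output of Step~1 as a circulation. Node $0$ sends $c_i(t)$ to each $i$, and sends $\|z(t)\|_1$ to a budget node, which sends $z_i(t)$ to each $i$. Each $i$ sends its payments to its creditors and returns its unspent cash to $0$ on a separate arc.

Bound each arc below and above by its value rounded down and up to a multiple of $1/\Lambda$. After scaling by $\Lambda$, the integral flow theorem gives a rounded circulation whose total payment is no smaller. The liabilities, the caps $L_i$ and the budget are respected, because they are multiples of $1/\Lambda$. Values that were already multiples of $1/\Lambda$ do not change. So a node that paid in full still does, and a node with no unspent cash still has none. The round is therefore maximal, and the remaining liabilities are again multiples of $1/\Lambda$. This proves the opening claim and the claim for $T=1$.

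\medskip
\noindent\emph{Part 1.}
Let $h_i(t)=\sum_{s\le t}\sum_{j=0}^n\ell_{ij}(s)$. Let $V_0$ be the maximum of $\sum_{i,t}y_i(t)$ subject to
\[
Z(t)\in\mathcal Z,\qquad 0\le y_i(t)\le c_i(t)+Z_i(t),\qquad \sum_{s\le t}y_i(s)\le h_i(t).
\]
This is a maximum flow problem. The source feeds a vertex $(i,t)$ directly, with capacity $c_i(t)$. It also feeds a budget vertex for round $t$ with capacity $B$, which feeds $(i,t)$ with capacity $L_i$. The arc from $(i,t)$ to $(i,t+1)$ has capacity $h_i(t)$, and the vertices $(i,T+1)$ are sinks. So an integer optimum $(y,Z)$ can be found in polynomial time.

Consider any maximal schedule with these interventions. In round $t$, either node $i$ pays in full, so that its cumulative payment is $h_i(t)$, or it pays at least $c_i(t)+Z_i(t)\ge y_i(t)$. By induction, its cumulative payment is at least $\sum_{s\le t}y_i(s)$. Hence the reward is at least $V_0$. Algorithm~1 leaves integer interventions unchanged, so this covers its output.

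Conversely, take an optimal EN schedule and set $y_i(t)=\max\{0,\til P_i(t)-\sum_jx_{ji}(t)\}$. Together with that schedule's interventions, this is feasible. Internal payments are at most a fraction $\beta$ of all payments, so
\begin{equation}\label{eq:V0}
(1-\beta)\REL\le V_0\le\REL.
\end{equation}

\noindent\emph{Part 2.}
A node with liability vector $p$ and cash $m$ makes the EN payments $\pi(p,m)=\min\{1,m/\|p\|_1\}\,p$. We first show that
\begin{equation}\label{eq:lip}
\|\pi(p,m)-\pi(p',m)\|_1\le2\|p-p'\|_1.
\end{equation}
Write the two vectors as $\lambda p$ and $\lambda'p'$, and assume $\|p\|_1\ge\|p'\|_1$. Then $\lambda\le\lambda'\le1$ and $\lambda'\|p'\|_1\le\lambda\|p\|_1$. Hence
$(\lambda'-\lambda)\|p'\|_1\le\lambda(\|p\|_1-\|p'\|_1)\le\|p-p'\|_1$,
and the triangle inequality gives \eqref{eq:lip}.

Let $E_t$ be the $\ell_1$ distance between the payments of the optimal EN schedule and those of Algorithm~1, summed over rounds $1,\dots,t$. In round $t$, let $p_i,m_i$ refer to the former schedule, and $p_i',m_i'$ to Step~1 of the algorithm. Then $\sum_i\|p_i-p_i'\|_1\le E_{t-1}$. Let $I$ be the $\ell_1$ distance between the two sets of internal payments, so that $\sum_i|m_i-m_i'|\le I$.

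The vector $\pi(p_i,m_i)-\pi(p_i,m_i')$ is a multiple of $p_i$ with norm at most $|m_i-m_i'|$. At most a fraction $\beta$ of this norm is internal. With \eqref{eq:lip}, this gives $I\le\beta I+2E_{t-1}$. Including external payments, the distance before rounding is at most $I+2E_{t-1}\le4E_{t-1}/(1-\beta)$. Step~2 changes each of $n^2$ payments by at most $1/\Lambda$. Therefore
\[
E_t\le\frac5{1-\beta}E_{t-1}+\frac{n^2}\Lambda,
\qquad\text{and so}\qquad
E_T\le\frac{n^2}\Lambda\Big(\frac5{1-\beta}\Big)^T\le\eps.
\]
Since $V_0$ is an integer, \eqref{eq:V0} shows that $\REL=0$ or $\REL\ge1$. In both cases the claim follows. \qed

\subsection{The Gadgets}

Fix $\beta$ and $\eps$. Choose a rational $\gamma\in(0,\beta]$ with $\gamma>\beta-\eps$, and an integer $M\ge2$ such that $\gamma M$ is an integer. Since $1/(1-\gamma)>1/(1-\beta+\eps)$, there are integers $K,d\ge1$ with
\begin{equation}\label{eq:rho}
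\rho:=1+\frac K{K+M}\big(\gamma+\gamma^2+\dots+\gamma^{d+1}\big)>\frac1{1-\beta+\eps}.
\end{equation}
Put $N=4M(K+M)$. Constants hidden in $O(\cdot)$ depend only on $\beta$ and $\eps$.

\medskip
\noindent\emph{Liabilities.}
A \emph{bill} $i\to j$ of scale $R$ is a new liability of $R$ from $i$ to $j$, together with a new external liability of $(M-1)R$. The scale is a positive integer, equal to $1$ unless stated. A \emph{heavy bill} instead has parts $\gamma MR$ and $(1-\gamma)MR$. A node that issues no bill in a round incurs only an external liability, equal to $1$ unless stated. Since $1/M\le\gamma\le\beta$, these liabilities satisfy Assumption~\ref{as:data}.

\medskip
\noindent\emph{Assets.}
In each round, a node is in one of three modes, fixed in advance.
\begin{itemize}
\item A \emph{funded} node receives assets equal to all the liabilities it has ever incurred. In a maximal schedule it pays everything it owes, and payments made to it have no effect on what it pays. Nodes are funded unless stated otherwise.
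\item A \emph{dry} node receives no assets.
\item A \emph{balanced} node receives assets equal to its new liabilities minus the new liabilities owed to it. This amount is nonnegative wherever we use it.
\end{itemize}

\noindent\emph{Signals.}
At the end of a round, a node is a \emph{signal} if, in every maximal schedule, its remaining debt is entirely external and nothing more will be paid on the claims it now holds. Its \emph{value} is its remaining debt. A signal that is waiting to be used is balanced in each round. It then pays exactly $1$ per round and keeps its value.

A gadget takes signals as inputs and leaves signals as outputs. Its other nodes are new: they have been funded so far and hold no claims. Every node of a gadget has $L_i=0$. Rounds are numbered from the start of the gadget.

\begin{lemma}[Halving]\label{lem:halve}
There is a gadget with four rounds and four new nodes that turns a signal of value $u$ into a signal of value $u'$ and a guard signal of value $u_g$, such that:
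\begin{enumerate}
\item In every maximal schedule, $u'$ equals one of the payments, $u'\le u$ and $u_g\le u$. If $u_g>0$, then $u'<u/2$.
\item In an EN schedule with $u\le1$, both $u'$ and $u_g$ are at least $u/(9M^4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ be the input. The new nodes are $y,g,w,v'$, and the outputs are $v'$ and the guard $g$. After round~4, node $y$ stays dry forever.
\begin{center}
\begin{tabular}{clll}
\toprule
Round & Bills and special liabilities & Balanced & Dry\\
\midrule
1 & $v\to g$;\ \ $v\to y$ of scale $8M$;\ \ $g\to w$;\ \ $b_y=8M$ & $v,y,g$ & \\
2 & $w\to v'$ & $y$ & $v,w$\\
3 & $y\to g$ & $y$ & $v,g,v'$\\
4 & & $g,v'$ & $y$\\
\bottomrule
\end{tabular}
\end{center}
Consider any maximal schedule.

\emph{Round 1.} Node $v$ ends with total debt $u$. Let $s$ and $\sigma$ be the parts still owed to $g$ and to $y$, so that $s+\sigma\le u$. Then $g$ ends with debt $s$, of which some $r\le s$ is owed to $w$. Node $y$ ends with external debt $\sigma$.

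\emph{Round 2.} Node $v$ pays nothing in this round or the next. Node $g$ is funded, so it clears its debt and pays $r$ to $w$. Node $w$ pays out $r$, of which some $e\le r$ goes to the funded node $v'$. The debt of $y$ remains $\sigma$.

\emph{Round 3.} Node $w$ is funded and pays the remaining $1-e$ to $v'$, which ends with external debt $e$. Node $y$ ends with debt $\sigma$, of which some $\tau\le\sigma$ is owed to $g$. Node $g$ receives $1-\tau$ and ends with external debt $\tau$.

\emph{Round 4.} Node $v$ is funded, and pays $s$ to $g$ and $\sigma$ to $y$. Node $y$ owes $\sigma+1$ and pays out $\sigma$, of which some $f\ge0$ goes to $g$. Thus
\[
u'=e\le s,\qquad u_g=\max\{0,\tau-s-f\}.
\]
Only $y$ can still owe anything to an output. It stays dry and is owed nothing, so it never pays again. Hence both outputs are signals. If $u_g>0$, then $s<\tau\le\sigma$, so $2u'\le2s<s+\sigma\le u$. This proves Part~1.

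In an EN schedule,
\[
s=\frac u{u+M(8M+1)},\qquad \sigma=8Ms,\qquad e=\frac s{M^2},\qquad
\tau=\frac\sigma{\sigma+M},\qquad f=\frac{\sigma\tau}{\sigma+1}.
\]
If $u\le1$, then $s\ge u/(9M^2)$ and $\sigma\le1$. Hence $\tau\ge\sigma/(2M)=4s$ and $f\le\tau/2$. So $u_g\ge s$, and Part~2 follows.
\end{proof}

\begin{lemma}[Amplification]\label{lem:amp}
For every scale $R$ there is a gadget with $O(1)$ rounds, $O(1)$ nodes and total liabilities $O(R)$ that turns a signal of value $u$ into one of value $u'$, such that:
\begin{enumerate}
\item In every maximal schedule, $u=0$ implies $u'=0$.
\item In an EN schedule with $u\le NR/M$, we have $2\min\{u,KR\}\le u'\le NR/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ be the input and let $w_1,\dots,w_N,v'$ be new. All bills have scale $R$. In each round $t\le N$, node $v$ is balanced and issues a bill to $w_t$. Node $w_t$ is funded through round $t$. In each of the rounds $t+1,\dots,N$, it is dry and issues a bill to $v'$.

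In round $N+1$, node $v'$ is dry and incurs external liability $RN(N-1)/2$, the total of all liabilities ever owed to it. The other nodes are funded in that round and pay it whatever remains. So $v'$ becomes a signal, and $u'$ is the amount it received during rounds $1,\dots,N$.

If $u=0$, then $v$ pays each bill in the round in which it is issued. No $w_t$ receives anything while dry, so $u'=0$.

In an EN schedule, $v$ owes $u+MR$ and pays $MR$ in each round $t\le N$. It leaves unpaid a fraction $\theta=u/(u+MR)$ of every liability. While dry, $w_t$ therefore receives $R(\theta-\theta^{N-t+1})\le R$ in total. It owes at least $MR$ in each such round, so it pays out all it receives, and a fraction $1/M$ goes to $v'$. Hence
\begin{equation}\label{eq:late}
u'=\frac RM\sum_{j=1}^N(\theta-\theta^j)\le\frac{NR}M.
\end{equation}
If $u\le NR/M$, then $1/(1-\theta)=1+u/(MR)\le1+N/M^2\le N/2$. So $\sum_j\theta^j\le\theta/(1-\theta)\le N\theta/2$, and
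\[
u'\ge\frac{RN\theta}{2M}=2u\,\frac{KR+MR}{u+MR}\ge2\min\{u,KR\}.\qedhere
\]
\end{proof}

\begin{lemma}[Conjunction]\label{lem:and}
There is a gadget with three rounds, $O(q)$ nodes and total liabilities $O(q)$ that turns signals of values $u_1,\dots,u_q$ into one of value $u'\le1$, such that:
\begin{enumerate}
\item In every maximal schedule, $u'\le\min_iu_i$.
\item In an EN schedule with all $u_i\in[1,N]$, we have $u'\ge(4M^2N)^{-q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_q$ be the inputs and let $w_1,\dots,w_q,v_{q+1}$ be new. In round~1, each input $v_i$ is balanced and issues a bill to $w_i$. It ends with debt $u_i$, of which some $r_i\le\min\{u_i,1\}$ is owed to $w_i$.

In round~2, each $w_i$ issues a bill to $v_{i+1}$. The nodes $v_2,\dots,v_q$ and all the $w_i$ are dry. The funded node $v_1$ pays $r_1$ into the path
\[
v_1\to w_1\to v_2\to w_2\to\dots\to w_q\to v_{q+1}.
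\]
Payments cannot increase along this path, and the payment from $v_i$ to $w_i$ is at most $r_i$. So the last payment $e$ is at most $\min_ir_i$. In round~3, node $v_{q+1}$ is dry and the others are funded. It receives $1-e$ and becomes a signal of value $u'=e$.

In an EN schedule with all $u_i\in[1,N]$, we have $r_i=u_i/(u_i+M)\ge1/(2M)$. In round~2, each dry node receives at most $1$ and pays it all out. Node $w_i$ forwards a fraction $1/M$ along the path. For $2\le i\le q$, node $v_i$ forwards a fraction $r_i/(u_i+1)\ge1/(4MN)$. Multiplying gives Part~2.
\end{proof}

The next lemma makes the whole factor $1-\beta$ depend on whether given signals are all positive.

\begin{lemma}[Reward gap]\label{lem:gap}
Consider an acyclic instance built by the above conventions, with at most $\kappa$ nodes, at most $\kappa$ rounds and total liabilities at most $\kappa^4$. Suppose that it ends with a nonempty set of designated signals, all with $L_i=0$. In time polynomial in $\kappa$, it can be extended to an acyclic instance satisfying Assumption~\ref{as:data}, with $O(\kappa)$ rounds, $O(\kappa^2)$ nodes, and liabilities and assets $O(\kappa^5)$, such that for some $\Gamma>0$:
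\begin{enumerate}
\item Every maximal schedule in which some designated signal has value $0$ has reward at most $(1-\beta+\eps)\Gamma$.
\item Every EN schedule in which all designated signals have values in $[2^{-\kappa},1]$ has reward at least $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H=A\kappa$ and $R=H^4$, where the integer $A\ge2$ is chosen at the end. Until then, hidden constants do not depend on $A$. We append four stages.
\begin{enumerate}
\item[(a)] In parallel, pass each designated signal through $\kappa$ amplifiers of scale $1$.
\item[(b)] Combine the results with one conjunction gadget.
\item[(c)] Pass its output through $J=\lceil\log_2(KR(4M^2N)^\kappa)\rceil=O(\kappa+\log H)$ amplifiers of scale $R$. Call the resulting signal $v$ and its value $u$.
\item[(d)] Run $H$ final rounds with new nodes $w_1,\dots,w_H$ and $y_1,\dots,y_{d+1}$, using heavy bills of scale $R$. In round $t$ of this stage, $v$ is balanced and issues a heavy bill to $w_t$. Node $w_t$ is funded through round $t$. In every later round it is dry and issues a heavy bill to $y_1$. In all $H$ rounds, each $y_j$ with $j\le d$ is dry and issues a heavy bill to $y_{j+1}$.
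\end{enumerate}
The instance remains acyclic. Each amplifier, and stage (d), adds an acyclic set of arcs that enter only new nodes. Stage (b) adds one path, through nodes with no earlier liabilities to other nodes.

Let $W$ be the total of all liabilities other than the heavy bills. The original instance contributes at most $\kappa^4\le R$. Stages (a) and (b) contribute $O(\kappa^2)$, and stage (c) contributes $O(JR)$. There are $O(H^2)$ nodes and $O(H)$ rounds, so the default unit liabilities contribute $O(H^3)$. Since $\log H\le\kappa+\log A$,
\[
W=O\big((\kappa+\log H)R\big)=MRH\cdot O\Big(\frac{\log A}A\Big).
\]

Suppose that some designated signal is $0$ in a maximal schedule. By Lemmas~\ref{lem:amp} and~\ref{lem:and}, $u=0$. Then $v$ pays each heavy bill at once, and the dry nodes of stage (d) receive and pay nothing. The reward is at most
\begin{equation}\label{eq:low}
MRH+W=MRH\Big(1+O\Big(\frac{\log A}A\Big)\Big).
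\end{equation}

Now take an EN schedule in which all designated signals lie in $[2^{-\kappa},1]$. By the same lemmas, the values lie in $[1,N]$ after stage (a), and in $[(4M^2N)^{-\kappa},1]$ after stage (b). After stage (c), $KR\le u\le NR/M$. For $\theta=u/(u+MR)$, this gives $\theta\ge K/(K+M)$ and $\theta/(1-\theta)\le N$. As in the derivation of \eqref{eq:late}, the nodes $w_t$ receive, while dry, a total of
\[
\gamma MR\sum_{j=1}^H(\theta-\theta^j)\ge\gamma MRH\Big(\frac K{K+M}-\frac NH\Big).
\]
In each round, a dry node of stage (d) receives at most $MR$ and owes at least $MR$. It pays out all it receives and forwards a fraction $\gamma$. So each unit received by a dry $w_t$ yields further reward $1+\gamma+\dots+\gamma^d$. Adding the $MRH$ paid by $v$, the reward is at least
\begin{equation}\label{eq:high}
MRH\big(\rho-O(1/A)\big).
\end{equation}

By \eqref{eq:rho}, we can fix $\rho'$ with $1/(1-\beta+\eps)<\rho'<\rho$. Set $\Gamma=\rho'MRH$. For a sufficiently large constant $A=A(\beta,\eps)$, the bounds \eqref{eq:low} and \eqref{eq:high} give the two claims. With $A$ fixed, there are $O(\kappa)$ rounds and $O(\kappa^2)$ nodes. No liability or asset exceeds the total liabilities of one node, which are $O(RH)=O(\kappa^5)$.
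\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Set $B=0$, so that there is exactly one EN schedule. A node that is dry in round~1 becomes a signal of value $u_0=1$. Apply $k$ halving gadgets in series, obtaining signals of values $u_1,\dots,u_k$ and $k$ guards. Each guard waits until the last gadget ends. Designate the $k$ guards and the last signal.

So far the instance is acyclic, with $4k+1$ nodes, $4k+1$ rounds and total liabilities $O(k^2)$. By Lemma~\ref{lem:halve}, all designated signals lie in $[(9M^4)^{-k},1]$ in the EN schedule. We may therefore apply Lemma~\ref{lem:gap} with some $\kappa=O(k)$ satisfying $2^{-\kappa}\le(9M^4)^{-k}$. The resulting instance has the stated size, and $\REL\ge\Gamma$.

Consider a maximal schedule with reward greater than $(1-\beta+\eps)\REL$. By Lemma~\ref{lem:gap}, all its designated signals are positive. Since the guards are positive, $u_j<u_{j-1}/2$ for every $j$. Hence $0<u_k<2^{-k}$. By Lemma~\ref{lem:halve}, $u_k$ is one of the payments of the schedule. \qed

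\subsection{Proof of Theorem~\ref{thm:discrete}}

Let $G$ be a graph with $a$ vertices, none of them isolated, and let the budget be $B\le a$. Deciding whether $G$ has a vertex cover of size at most $B$ is NP-complete \cite{Kar72}.

Create a node with cap $L_i=1$ for each vertex, and a node with cap $0$ for each edge. In round~1, every vertex node is dry and issues a bill to each incident edge node. In round~2, every edge node is dry and incurs external liability $2$. The vertex nodes are funded from round~2 on, so later interventions have no effect. After round~2, the node of the edge $\{i,j\}$ is a signal whose value is the amount it received in round~1. In an EN schedule, this value is
\[
\frac{Z_i(1)}{M\deg i}+\frac{Z_j(1)}{M\deg j}\le1.
\]
For integer interventions, it is $0$ if neither endpoint is chosen, and at least $1/(Ma)$ otherwise. Designate all the edge nodes, and apply Lemma~\ref{lem:gap} with a large enough $\kappa$, polynomial in $a$, such that $2^{-\kappa}\le1/(Ma)$. If the vertices chosen in round~1 cover all edges, the reward is at least $\Gamma$. Otherwise it is at most $(1-\beta+\eps)\Gamma$.

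For Part~1, let $G$ be a triangle and $B=1$. No integer intervention covers all edges. The fractional intervention $(1/3,1/3,1/3)$ gives every signal the value $1/(3M)$. So $\OPT\le(1-\beta+\eps)\Gamma\le(1-\beta+\eps)\REL$, and $\OPT>0$ because funded nodes make payments.

For Part~2, carry out the construction with $\eps/2$ in place of $\eps$. If $G$ has a vertex cover of size at most $B$, then $\OPT\ge\Gamma$. Any integer interventions with reward at least $(1-\beta+\eps)\OPT$ must then choose a vertex cover in round~1. Checking the first round of the algorithm's output therefore decides the vertex cover problem. \qed

\subsection{Proof of Theorem~\ref{thm:withhold}}

\noindent\emph{Routes.}
Take an optimal EN schedule and fix a round, which we omit from the notation. At each node $i$, start random walks of total mass $c_i$ labeled ``asset'' and of total mass $Z_i$ labeled ``intervention''. A walk at $i$ moves to $j\in\{0,\dots,n\}$ with probability $x_{ij}/m_i$, and otherwise stops. It also stops at $0$ and at any node with $m_i=0$.

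A walk moves to a node of $[n]$ with probability at most $\beta$. The masses of visits are therefore the unique solution of $\nu_i=c_i+Z_i+\sum_j\nu_jx_{ji}/m_j$, where $0/0=0$. That solution is $\nu=m$, so the mass of steps from $i$ to $j$ is $x_{ij}$.

After any step, the expected number of further steps is at most $1/(1-\beta)$. The squared length of a walk is its length plus twice the number of pairs of its steps. So the mass-weighted sum of squared lengths is at most $3/(1-\beta)$ times the mass-weighted sum of lengths.

By erasing loops, split each walk into simple cycles and a simple path from its starting node. The path keeps the label of the walk. Call the nonempty pieces, each marked with its round, \emph{routes}. There are finitely many distinct routes. If route $\omega$ has mass $\mu_\omega$ and $|\omega|$ arcs, then
\begin{equation}\label{eq:routes}
\sum_\omega\mu_\omega|\omega|=\REL,\qquad
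\sum_\omega\mu_\omega|\omega|^2\le\frac{3\REL}{1-\beta}.
\end{equation}

\noindent\emph{Blocks.}
For each arc $(i,j)$, list the routes that use it in chronological order. Cut the list into consecutive \emph{blocks} of mass $1$, the last possibly lighter, splitting a route into copies where necessary. Since liabilities are integers, the routes of rounds up to $t$ lie in the first $\sum_{s\le t}\ell_{ij}(s)$ blocks.

For each round $t$, cut the following families into blocks in the same way:
\begin{itemize}
\item the asset paths starting at $i$, giving at most $c_i(t)$ blocks;
\item the intervention paths starting at $i$, giving at most $L_i$ blocks;
\item all intervention paths, giving at most $B$ blocks.
\end{itemize}
Each route $\omega$ lies in at most $|\omega|+2\le3|\omega|$ blocks.

Take any multiset of routes with at most $\Lambda$ members in each block. Pay $1/\Lambda$ along each member, and give $1/\Lambda$ of intervention to the first node of each intervention path. The block counts show that this respects the liabilities, the available cash, the caps and the budget. It is therefore a schedule with unit $1/\Lambda$.

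\medskip
\noindent\emph{Sampling.}
Independently for each $\omega$, draw a Poisson number of copies with mean $(1-\eps/2)\Lambda\mu_\omega$. Delete every copy that lies in a block containing more than $\Lambda$ copies.

Given one copy, the number of other copies in any of its blocks is Poisson with mean at most $(1-\eps/2)\Lambda$. By the Chernoff bound, it is at least $\Lambda$ with probability at most
\[
\exp\big(\Lambda(\eps/2+\ln(1-\eps/2))\big)\le e^{-\Lambda\eps^2/8}\le\frac{\eps(1-\beta)}{18}.
\]
By a union bound over the blocks of each route and \eqref{eq:routes}, the expected reward of the surviving copies is at least
\[
\Big(1-\frac\eps2\Big)\sum_\omega\mu_\omega|\omega|\Big(1-3|\omega|\,\frac{\eps(1-\beta)}{18}\Big)
\ge\Big(1-\frac\eps2\Big)^2\REL\ge(1-\eps)\REL.
\]
Some outcome attains at least the expectation. \qed

\end{document}
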